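# Resynchronization of power networks under the stability constraint of transient frequency control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive transient frequency controllers obtain stability by requiring each input to oppose the frequency deviation of its bus and to vanish in a deadband. This paper asks from which states such inputs can restore synchronism while keeping frequencies safe. We consider lossless swing dynamics with balanced constant injections, an operating point with line angles below $\pi/2$, and an input of unrestricted magnitude at every bus. The deadband may depend on the initial state. On any network, decentralized feedback recovers every safe state in which no line has reached its unstable angle. If no line lies on two cycles, every safe state can be recovered. On every other graph there are parameters for which an open set of safe states cannot be recovered. These parameters include fixed phase shifts only if the graph has a cycle of length three or four.

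*Key words:* Power network stability, transient frequency, dissipative control, global synchronization, cactus graphs.

## 1 Introduction

A severe fault can leave a power network with acceptable frequencies but with angles far from the operating point. The predictive controllers of Zhang and Cortés (2021) keep frequencies within safe bounds and derive stability from a single constraint, under which an input may brake its bus but never drive it. This constraint was designed to preserve convergence near the operating point, yet it is imposed at every state. We ask what it allows far from that point: from which states can *some* input that obeys it resynchronize the network? The answer depends on whether the cycles of the network overlap.

*Literature review:* The convergence guarantees of Zhang and Cortés (2019, 2021) hold on a sublevel set of the energy, inside the region where all line angles are at most $\pi/2$. The recent energy certificate of Chertkov (2026) is also confined to a phase-cohesive region. Vu and Turitsyn (2016) certify subsets of a larger polytope, which we recover in full by feedback. Barrier-function filters enforce frequency bounds (Ajeyemi and Dall'Anese, 2026), but such filters can alter global behavior even for planar linear systems (Kiss et al., 2026). Almost global synchronization is known for radial networks (Barabanov et al., 2018) and meshed microgrids (Schiffer et al., 2019). These results need no additional input, but they restrict the network parameters. Constraints that let an actuator only dissipate energy are classical in semi-active damping (Karnopp et al., 1974). We are not aware of a characterization of the meshed networks that can be resynchronized under such a constraint.

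We borrow three ideas. Cycles support stable circulating flows, indexed by winding numbers (Korsak, 1972; Delabays et al., 2016; Jafarpour et al., 2022). A phase offset reduces the joint capacity of two sinusoidal couplings, as in Josephson interferometers (Jaklevic et al., 1964). Finally, successive projections onto finitely many affine subspaces stay bounded (Aharoni et al., 1984; Meshulam, 1996), a fact of which we prove a continuous-time variant.

*Statement of contribution:* We work with lossless, fully actuated networks that have a phase-cohesive operating point, and we let gains and deadbands depend on the initial state. We first design a feedback that brakes a bus when it pushes an adjacent line toward its unstable angle. On any graph, this recovers the whole polytope bounded by those angles (Theorem 3.4). We then show that on a cactus, i.e., a connected graph in which no line lies on two cycles, every safe state is recoverable (Theorem 4.3). This holds for all inertias, dampings and safe bounds, and at every loading below line capacity. Finally, we show that no other graph has this property (Theorem 5.2 and Corollary 5.3). The characterization is exact when lines may contain fixed phase shifters. Without phase shifters, it is exact among graphs with no cycle of length three or four.

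## 2 Problem statement

Here we describe the network model and define recoverability. We write $z^+=\max\{z,0\}$ and let $\|\cdot\|$ be the 2-norm.

Let $\mathcal G$ be a connected simple graph with $n\ge2$ buses, $m$ lines and incidence matrix $D\in\mathbb R^{m\times n}$. For $\lambda\in\mathbb R^m$ and neighbors $i,j$, let $\lambda_{ij}=-\lambda_{ji}$ be the entry of their line, signed so that $(D\theta)_{ij}=\theta_i-\theta_j$. The inertias $M_i\ge0$, dampings $E_i>0$ and susceptances $b_{ij}=b_{ji}>0$ form diagonal matrices $M$, $E$ and $Y_b$. The dynamics are

$$\dot\theta=\omega,\qquad M\dot\omega=-E\omega+F+u,\qquad F\triangleq p-D^TY_b\sin\lambda,\qquad \lambda\triangleq D\theta-\alpha. \tag{1}$$

We call $F_i$ the *mismatch* at bus $i$. The constant vector $\alpha$ models fixed phase shifters, and $\alpha=0$ is the usual swing model. Every bus has an input, with no bound on its magnitude.

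The *state* consists of $\theta$ and the frequencies of the buses with $M_i>0$. Along a trajectory, the state is locally absolutely continuous and (1) holds almost everywhere. Statements about $u$ and the remaining frequencies are meant for almost every $t$.

**Assumption 2.1** *(Operating point).* The injection $p$ is constant, and there is $\theta^*$ with $F(\theta^*)=0$ and $\lambda^*\triangleq D\theta^*-\alpha\in(-\pi/2,\pi/2)^m$.

This assumption is in force throughout. It implies that the injections are balanced. We call $\|\sin\lambda^*\|_\infty$ the *loading*. Let $B$ be the sum and $\underline b$ the minimum of the susceptances. Then

$$|F_i(\theta)|\le2B,\qquad |F_i(\theta)-F_i(\theta')|\le2B\|\theta-\theta'\|_\infty. \tag{2}$$

We consider three requirements on a trajectory.

*Safe frequency requirement:* For given bounds $h_i>0$,

$$|\omega_i(t)|\le h_i\quad\text{for all } i \text{ and } t\ge0. \tag{3}$$

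A state whose frequencies obey these bounds is *safe*.

*Stability constraint:* For some $\delta>0$, all $i$ and all $t\ge0$,

$$\omega_iu_i\le0,\qquad\text{and}\qquad u_i=0\ \text{ if }\ |\omega_i|<\delta. \tag{4}$$

This is the condition in Zhang and Cortés (2021, Lemma 3.1) with thresholds $\pm\delta$.

*Synchronization requirement:* The line angles $\lambda(t)\in\mathbb R^m$ stay bounded, $\omega(t)\to0$, $F(\theta(t))\to0$, and $u$ vanishes after a finite time.

A safe state is *recoverable* if some trajectory starting from it meets all three requirements. The threshold $\delta$ may depend on the state. Without (4), one could cancel $F$ and steer every safe state slowly to $\theta^*$. Any failure of recoverability is therefore due to the stability constraint.

Our strategy is to keep the line angles bounded by braking selected buses. Because of the deadband, a braked bus still creeps. We must therefore ensure that some unbraked bus can always relieve the network in the meantime.

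## 3 Guarded control on arbitrary networks

In this section we reduce synchronization to boundedness, construct the feedback, and apply it to a general graph.

### 3.1 Energy dissipation

The energy $V\triangleq\frac12\omega^TM\omega-\sum_eb_e(\cos\lambda_e+\lambda_e\sin\lambda_e^*)$ satisfies, under (4),

$$\dot V=-\omega^TE\omega+\omega^Tu\le-\underline E\,\|\omega\|^2,\qquad \underline E\triangleq\min_iE_i. \tag{5}$$

The inequality $\omega_iu_i\le0$ also gives

$$M_i\tfrac{d}{dt}|\omega_i|\le-E_i|\omega_i|+|F_i|, \tag{6}$$

where the left side is read as zero if $M_i=0$.

**Lemma 3.1** *(Mismatch forces motion).* Let $f,a>0$ and $\sigma\in\{+1,-1\}$. Suppose that, on an interval of unit length, $\sigma F_i\ge f$, and $\sigma u_i\ge0$ whenever $\sigma\omega_i<a$. Then the integral of $\omega_i^2$ over this interval is at least $v^2/2$, where $v=\min\{a,\,f/(2E_i+8M_i)\}$.

**Proof.** Take $\sigma=+1$, the other case being symmetric. Whenever $\omega_i<v$, we have $M_i\dot\omega_i\ge f-E_iv\ge f/2$. If $M_i=0$ this is impossible, so $\omega_i\ge v$. If $M_i>0$, then $\omega_i$ increases at rate at least $f/(2M_i)$ until it reaches $v$, and cannot fall below $v$ afterwards. It therefore spends time at most $4M_iv/f\le1/2$ in $(-v,v)$. ∎

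**Lemma 3.2** *(Bounded trajectories synchronize).* A trajectory that satisfies (3) and (4) and has bounded $\lambda$ meets the synchronization requirement.

**Proof.** The energy is bounded below, so (5) gives $\int_t^{t+1}\|\omega\|^2\to0$. Suppose $|F_i|\ge2f>0$ at arbitrarily late times $t$. By (2), for large such $t$, the mismatch $F_i$ keeps its sign and satisfies $|F_i|\ge f$ on $[t,t+1]$. This contradicts Lemma 3.1 with $a=\delta$. Hence $F\to0$. Then (6) gives $\omega\to0$, and (4) gives $u=0$ from some time on. ∎

### 3.2 Guards and deadlocks

Let $\rho\triangleq(\pi-2\|\lambda^*\|_\infty)/8$. A *chart* is a pair $(\mu,k)\in\mathbb R^m\times\mathbb Z^m$ with

$$D^TY_b\sin\mu=p,\qquad\|\mu-\lambda^*\|_1<\rho.$$

The flow $Y_b\sin\mu$ thus differs from the operating flow by a small circulation. Given a chart, put $\tilde\lambda\triangleq\lambda-2\pi k$. For each ordered pair of neighbors, define

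$$y_{ij}\triangleq\tilde\lambda_{ij}-\mu_{ij},\qquad d_{ij}\triangleq\pi-\mu_{ij}-\tilde\lambda_{ij},\qquad g_{ij}\triangleq b_{ij}(\sin\lambda_{ij}-\sin\mu_{ij}).$$

The *margin* $d_{ij}$ is the distance from $\tilde\lambda_{ij}$ to the unstable angle $\pi-\mu_{ij}$. It satisfies $d_{ij}+d_{ji}=2\pi$ and $\dot d_{ij}=\omega_j-\omega_i$. The *cell* of the chart is the set of $\theta$ at which all margins are positive. For every set $S$ of buses,

$$\sum_{i\in S}F_i=-\sum_{i\in S,\ j\notin S}g_{ij}. \tag{7}$$

We have $g_{ij}=2b_{ij}\sin(y_{ij}/2)\sin(d_{ij}/2)$ and $y_{ij}+d_{ij}=\pi-2\mu_{ij}\in(6\rho,2\pi-6\rho)$. Using $\sin(z/2)\ge z/\pi$ on $[0,\pi]$, we obtain throughout the cell

$$\operatorname{sign}g_{ij}=\operatorname{sign}y_{ij},\qquad\qquad d_{ij}\le\rho\ \Longrightarrow\ y_{ij}>5\rho\ \text{ and }\ g_{ij}\ge\underline b\,\rho\,d_{ij}. \tag{8}$$

Now select a set $\mathcal A$ of ordered pairs of neighbors, called *guarded*. Let

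$$d_i^{+}\triangleq\min\{d_{ij}:(i,j)\in\mathcal A\},\qquad d_i^{-}\triangleq\min\{d_{ji}:(j,i)\in\mathcal A\},$$

with $\min\emptyset=\infty$. Superscripts on $d_i$, and on $\tau_i$ below, indicate a direction: $d_i^\sigma$ is the smallest guarded margin that bus $i$ reduces by moving in direction $\sigma$.

Fix nominal thresholds $a_i\in(0,h_i)$. Given $\eta\in(0,\rho/5]$, $0<\delta<\min_ia_i$ and $K>0$, the *guarded feedback* is

$$u_i=-K(\omega_i-\tau_i^{+})^++K(-\omega_i-\tau_i^{-})^+,\qquad\tau_i^{\sigma}\triangleq\delta+(a_i-\delta)\,\psi(d_i^{\sigma}), \tag{9}$$

where $\psi(d)\triangleq\min\{1,(d/\eta-3)^+\}$. This is ordinary droop with deadband $a_i$ while all guarded margins are at least $4\eta$.

If $M_i=0$, then (1) and (9) determine $\omega_i$ uniquely as a Lipschitz function of $\theta$. The closed loop is therefore a globally Lipschitz differential equation for the state.

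Call a pair *tight* if it is guarded and its margin is at most $5\eta$. We say that $\mathcal A$ is *deadlock-free* if the following holds at each point of the cell where some pair is tight and all guarded margins are at least $\eta$: there are a bus $i$ and a sign $\sigma$ with

$$\sigma F_i\ge f_\eta\triangleq\underline b\,\rho\,\eta/n^2\qquad\text{and}\qquad d_i^\sigma>5\eta. \tag{10}$$

**Proposition 3.3** *(Guarded margins stay positive).* For each $\eta\in(0,\rho/5]$ there are $\delta$ and $K$ with the following property. For every chart and every $\mathcal A$, a trajectory of (1), (9) that starts at a safe state in the cell, with all guarded margins at least $4\eta$, satisfies:

1. conditions (3) and (4) hold for all $t\ge0$;
2. if $\mathcal A$ is deadlock-free, all guarded margins exceed $\eta$ up to and including the first exit time from the cell.

**Proof.** Set $\bar h=\max_ih_i$ and

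$$r=\frac{f_\eta}{4B},\qquad v=\min_i\min\Big\{a_i,\frac{f_\eta}{4E_i+16M_i}\Big\},\qquad\kappa=\underline E\min\Big\{r^2,\frac{v^2}2\Big\},\qquad\bar V=\frac12\sum_iM_ih_i^2+4\pi B.$$

Choose $\delta<\min_ia_i$ so small that $\kappa\lfloor\eta/(4\delta)\rfloor>\bar V$. Then choose $K$ so large that $2B/K\le\min\{\delta/2,\,h_i-a_i\}$ for all $i$, and $\bar h\exp(-K\eta/(2\bar hM_i))\le\delta/2$ whenever $M_i>0$.

Condition (4) is immediate from (9). Moreover,

$$M_i\dot\omega_i\le2B-K(\omega_i-\tau_i^+)\qquad\text{whenever }\omega_i\ge\tau_i^+. \tag{11}$$

Since $\tau_i^+\le a_i$, this inequality and its mirror image give (3), proving the first statement.

We next claim that

$$d_i^\sigma(t)\le2\eta\quad\Longrightarrow\quad\sigma\omega_i(t)\le2\delta. \tag{12}$$

Take $\sigma=+1$. Guarded margins start at $4\eta$ or more and change at rate at most $2\bar h$. Hence $d_i^+\le3\eta$, and so $\tau_i^+=\delta$, during the preceding $\eta/(2\bar h)$ units of time. By (11), $\omega_i(t)\le\delta+2B/K+\delta/2\le2\delta$. The other sign is symmetric.

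Suppose the second statement fails. Let $t_2$ be the first time at which a guarded margin $d_{ij}$ equals $\eta$, and let $t_1<t_2$ be the last earlier time at which $d_{ij}=2\eta$. By (12), $\dot d_{ij}\ge-4\delta$ on $[t_1,t_2]$. Thus $t_2-t_1\ge\eta/(4\delta)$.

Consider $[t,t+1]\subseteq[t_1,t_2]$. At time $t$, some bus $l$ and sign $\sigma$ satisfy (10). If $\int_t^{t+1}\|\omega\|^2\le r^2$, then no bus angle moves by more than $r$ during this interval. In that case $\sigma F_l\ge f_\eta/2$ and $d_l^\sigma\ge4\eta$ throughout, because $2r\le\eta$. So $\tau_l^\sigma=a_l$, and Lemma 3.1 gives $\int_t^{t+1}\omega_l^2\ge v^2/2$. In either case, (5) shows that $V$ drops by at least $\kappa$ on $[t,t+1]$.

It follows that $V$ drops by more than $\bar V$ on $[t_1,t_2]$. However, each line angle varies by at most $2\pi$ in the closure of the cell, and $|\partial V/\partial\lambda_e|\le2b_e$. Together with (3), this limits the drop to $\bar V$, a contradiction. ∎

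### 3.3 Region of attraction

Guarding every pair gives a decentralized controller, in which each bus measures only its own frequency and the angles across its own lines.

**Theorem 3.4** *(Recovery of the polytope between unstable angles).* Let $\mathcal G$ be any connected graph and $\eta\in(0,\rho/5]$. Use (9) with the chart $(\lambda^*,0)$, all pairs guarded, and $\delta,K$ from Proposition 3.3. Every trajectory starting at a safe state with

$$\|\lambda(0)+\lambda^*\|_\infty\le\pi-4\eta$$

meets the three requirements, and $\lambda(t)\to\lambda^*$. In particular, every safe state with $\|\lambda+\lambda^*\|_\infty<\pi$ is recoverable.

**Proof.** In this chart $y_{ij}=x_i-x_j$, where $x=\theta-\theta^*$. We check that the guards are deadlock-free.

Among the tight pairs, choose $(i_0,j_0)$ with $x_{j_0}$ largest, and let $S=\{i:x_i>x_{j_0}\}$. By (8), we have $i_0\in S$, every line leaving $S$ has $g_{ij}>0$, and $g_{i_0j_0}\ge\underline b\rho\eta$. By (7), some $i\in S$ has $-F_i\ge f_\eta$. No pair $(j,i)$ is tight, by the choice of $j_0$, so $d_i^->5\eta$. This proves (10).

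By Proposition 3.3, all margins exceed $\eta$ forever, and Lemma 3.2 applies. At any limit point of $\lambda(t)$ the margins are positive and $F=0$. There, $\sum_ey_eg_e=-x^TF=0$, so (8) forces $y=0$. ∎

With $\eta=\rho/5$, a single feedback recovers all safe states with $\|\lambda\|_\infty\le\pi/2$, whatever their energy. This includes every safe state in the energy sublevel sets of Zhang and Cortés (2021).

## 4 From the polytope to global recovery on cactus networks

On a meshed graph, the polytope of Theorem 3.4 and its translates miss the states that wind around a cycle. Here we recover these states when $\mathcal G$ is a cactus, by letting lines slip only in the direction that unwinds their cycle.

### 4.1 Winding-dependent guards

Given a chart, the *winding number* of an oriented cycle $\mathcal C$ is the integer

$$q_{\mathcal C}\triangleq\frac1{2\pi}\sum_{(i,j)\in\mathcal C}(\tilde\lambda_{ij}-\lambda^*_{ij})=-\sum_{(i,j)\in\mathcal C}k_{ij}.$$

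We use the following rule: *guard $(i,j)$ unless it lies on a cycle whose winding number, in the orientation from $i$ to $j$, is positive.*

**Lemma 4.1** *(No deadlock on a cactus).* If $\mathcal G$ is a cactus, this rule gives a deadlock-free set for every chart and every $\eta\in(0,\rho/5]$.

**Proof.** Fix a root bus. The lines of a cactus are partitioned into *blocks*, each a bridge or a cycle. The *base* of a block is its bus nearest the root. Among the blocks containing a tight pair, choose one whose base is farthest from the root.

For a non-base bus $v$ of this block, let $T_v$ be the component of $v$ after the lines of the block are deleted. No line inside $T_v$ carries a tight pair. The only lines leaving $T_v$ are the lines of the block at $v$. It therefore suffices to find $v$ and $\sigma$ such that

- (a) $\sigma\sum_{i\in T_v}F_i\ge\underline b\rho\eta/n$;
- (b) moving $v$ in direction $\sigma$ reduces the margin of no tight pair of the block.

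Indeed, by (a) some $i\in T_v$ has $\sigma F_i\ge f_\eta$, and by (b) every $i\in T_v$ has $d_i^\sigma>5\eta$.

Suppose the block is a bridge with base $v_0$ and other end $v$. Exactly one of its two pairs is tight. Take $\sigma=+1$ if it is $(v_0,v)$, and $\sigma=-1$ otherwise. Then (b) holds, and (a) follows from (7) and (8).

Suppose the block is a cycle $v_0,v_1,\dots,v_N=v_0$ with base $v_0$. Call $(v_{l-1},v_l)$ the forward pair of line $l$, and write $y_l,g_l$ for its values. Orient the cycle so that some forward pair is tight. That pair is guarded, so $q_{\mathcal C}\le0$ and

$$\sum_ly_l\le2\pi q_{\mathcal C}+\|\mu-\lambda^*\|_1<\rho.$$

The tight pair has $y_l>5\rho$. Hence, by (8), some other line has negative $g_l$.

Choose $r,r'\in\{1,\dots,N\}$, with $|r-r'|$ minimal, such that the forward pair of $r$ is tight and $g_{r'}\le0$. Every line strictly between them has $g_l>0$ and a forward pair that is not tight. From $r$ to $r'$, the value of $g$ falls by at least $\underline b\rho\eta$. So this range contains consecutive indices $l,l'$, with $l$ nearer to $r$, such that

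$$g_l-g_{l'}\ge\underline b\rho\eta/n.$$

The forward pair of $l'$ is not tight. The reverse pair of $l$ is not tight either, since $g_l>0$.

Let $v$ be the common bus of these two lines, which is not the base. If $l'=l+1$, then (7) gives $\sum_{T_v}F_i=g_l-g_{l'}$, and we take $\sigma=+1$. If $l'=l-1$, the sum is $g_{l'}-g_l$, and we take $\sigma=-1$. In both cases (a) holds. Within the block, moving $v$ in direction $\sigma$ reduces only the reverse margin of $l$ and the forward margin of $l'$, so (b) holds. ∎

### 4.2 Global recovery

If several lines of a cycle slipped at once, its winding number could jump past zero. We will show that this happens only from a null set of states. The next result lets us leave such a set.

**Lemma 4.2** *(Braking reaches an open set).* From every safe state that is not an equilibrium of the uncontrolled system, trajectories satisfying (3) and (4) reach every point of some nonempty open set of safe states.

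**Proof.** Call bus $i$ *moving* if $M_i>0$ and $\omega_i\ne0$, or if $M_i=0$ and $F_i\ne0$. Let $\sigma_i$ be the corresponding sign and $S$ the set of moving buses. After applying $u=0$ briefly if necessary, $S$ is nonempty.

On a short interval $[0,T]$, set $u_i=0$ outside $S$. For $i\in S$, prescribe the motion as follows and let (1) define $u_i$. If $M_i>0$, impose $M_i\sigma_i\dot\omega_i=-(2B+E_ih_i+1)$. If $M_i=0$, impose $\sigma_i\omega_i=\frac12\min\{h_i,|F_i(\theta(0))|/E_i\}$.

For small $T$, condition (3) holds, and the buses in $S$ remain moving with $\sigma_i\omega_i>0>\sigma_iu_i$. Hence (4) holds for a small $\delta$. These properties persist if we add $\epsilon_it^2+\epsilon_i't^3$ to $\theta_i(t)$ for $i\in S$, with small coefficients.

If $S$ contains all buses, the resulting states at time $T$ fill an open set. Otherwise, choose neighbors $i\in S$ and $j\notin S$. Suppose that no perturbation makes a bus outside $S$ move. Then those buses stay at rest, and $F_j(\theta(T))=0$ for every perturbation. This is impossible, because $F_j$ is a nonconstant sinusoid in $\theta_i(T)$. We can therefore reach a state with a larger set $S$, and repeat. ∎

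**Theorem 4.3** *(Global recovery on cactus networks).* If $\mathcal G$ is a cactus and Assumption 2.1 holds, every safe state is recoverable. From almost every safe state, recovery is achieved by applying at most $m+1$ feedbacks of the form (9) in succession.

**Proof.** We use only rational $\eta$, and only charts for which $Y_b(\sin\mu-\sin\lambda^*)$ has rational entries. The guards follow the rule of Section 4.1, and $\delta,K$ are fixed functions of $\eta$ given by Proposition 3.3. This defines a countable family of closed loops.

*Exceptional states.* Let $Z$ be the set of states at which two distinct lines have a zero margin in one of these charts. Two distinct rows of $D$ are linearly independent, so $Z$ is a countable union of affine subspaces of codimension two.

Let $Z'$ be the set of states that some closed loop of the family carries into $Z$. Each flow is locally Lipschitz jointly in time and state. Thus $Z'$ is a countable union of Lipschitz images of sets of dimension one less than the state space, and has measure zero.

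The finite compositions of rational-time flow maps, including the identity, form a countable family of bi-Lipschitz homeomorphisms. The initial states that one of them sends into $Z'$ therefore form a null set. We exclude these states. We also exclude the null set on which $\lambda_e+\lambda_e^*\in\pi+2\pi\mathbb Z$ for some line $e$.

*Construction.* Any remaining safe state lies in the cell of a chart $(\lambda^*,k)$. Since $|y_e|<2\pi$ in the cell and the cycles share no lines, $\sum_{\mathcal C}|q_{\mathcal C}|\le m$.

Each stage starts at a rational time, at a safe state in the cell of the current chart. Choose a rational $\eta\le\rho/5$ such that all margins are at least $4\eta$, and apply (9).

Suppose the trajectory leaves the cell. At the first exit time, exactly one margin $d_{ij}$ vanishes, because we excluded the exceptional states. By Proposition 3.3 and Lemma 4.1, the pair $(i,j)$ is unguarded. It therefore lies on an oriented cycle $\mathcal C$ with $q_{\mathcal C}>0$.

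Define $\mu'$ by adding a small positive rational circulation along $\mathcal C$ to $Y_b\sin\mu$. Define $k'$ by increasing $k_{ij}$ by one. In the chart $(\mu',k')$, this line has margins

$$d'_{ji}=\mu'_{ij}-\mu_{ij}>0,\qquad d'_{ij}=2\pi-d'_{ji}>0.$$

If the circulation is small enough, then $\|\mu'-\lambda^*\|_1<\rho$ and all other margins remain positive. So the state lies in the new cell. The winding number of $\mathcal C$ has decreased by one, and those of the other cycles are unchanged.

Since the new cell is open and frequencies are bounded, we can keep the old feedback until a slightly later rational time without leaving this cell. The next stage starts then.

*Conclusion.* Each change of stage reduces $\sum_{\mathcal C}|q_{\mathcal C}|$ by one. After at most $m$ changes, the trajectory stays in one cell, so $\lambda$ is bounded. Conditions (3) and (4) hold throughout, with the smallest $\delta$ used. Lemma 3.2 gives synchronization.

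This proves the claim for almost every safe state. Any other safe state is either an equilibrium, where $u=0$ suffices, or can be steered to a nonexceptional state by Lemma 4.2. ∎

The trajectory in Theorem 4.3 may approach equilibria that carry circulating flows. This cannot be avoided: by (5), no input satisfying (4) can escape from a strict local minimum of the energy.

## 5 Obstruction on all other graphs

In this section we show that overlapping cycles can make recovery impossible. A stiff cycle holds a winding number that braking cannot remove. This winding puts the two main lines of another bus out of phase, so that they cannot carry its injection.

The main difficulty is that the slipping bus releases unbounded energy. We must show that no braking schedule can accumulate this energy in the cycle.

**Lemma 5.1** *(Asynchronous relaxation with errors).* Let $L$ be the Laplacian of a connected graph with positive weights on $N\ge2$ vertices, and let $Q(z)=z^TLz$. There is $C>0$ with the following property. If $f>0$ and an absolutely continuous curve $z(t)$ satisfies, for all $i$ and almost all $t$,

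$$\dot z_i>0\ \Rightarrow\ (Lz)_i\le f,\qquad\dot z_i<0\ \Rightarrow\ (Lz)_i\ge-f, \tag{13}$$

then $Q(z(t))\le Q(z(0))+Cf^2$.

**Proof.** For a nonempty vertex set $S$, let $z^S$ minimize $Q$ among the vectors that agree with $z$ on $S$. Then $Q_S(z)\triangleq Q(z^S)$ is a quadratic form in the coordinates indexed by $S$, and its gradient is $2Lz^S$. Let $L_S$ be its matrix. If $|S|\ge2$, the diagonal of $L_S$ is positive, by connectedness.

For $|S|\ge2$ and $i\in S$, minimizing over $z_i$ gives the first relation below. The Cauchy–Schwarz inequality and the identity $Q(z-z^S)=Q(z)-Q_S(z)$ give the second:

$$(Lz^S)_i^2=[L_S]_{ii}\,\big(Q_S-Q_{S\setminus\{i\}}\big),\qquad\big(L(z-z^S)\big)_i^2\le L_{ii}\,(Q-Q_S). \tag{14}$$

Let $l_1>0$ be the smallest of these numbers $[L_S]_{ii}$, and let $l_2=\max_iL_{ii}$. Define $0=c_N<\dots<c_1$ recursively by

$$\sqrt{l_1(c_{j-1}-c_j)}=\sqrt{l_2c_j}+2,$$

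and set

$$\Psi(z)\triangleq\max_{S\ne\emptyset}\big(Q_S(z)+c_{|S|}f^2\big).$$

Suppose $S$ attains the maximum, $|S|=j\ge2$, and $i\in S$. Comparing $S$ with $S\setminus\{i\}$ and with the full vertex set, (14) yields

$$|(Lz^S)_i|\ge\big(\sqrt{l_2c_j}+2\big)f,\qquad|(Lz)_i-(Lz^S)_i|\le\sqrt{l_2c_j}\,f.$$

Thus $(Lz)_i$ has the sign of $(Lz^S)_i$ and magnitude at least $2f$. By (13), $\dot z_i(Lz^S)_i\le0$. Summing over $i\in S$ gives $\dot Q_S\le0$. The same holds if $|S|=1$, since then $Q_S\equiv0$.

At almost every time, the derivative of $\Psi$ equals that of a maximizing term. Hence $\Psi$ is nonincreasing. The claim follows from $Q\le\Psi\le Q+c_1f^2$. ∎

**Theorem 5.2** *(Unrecoverable states).* Suppose two buses of $\mathcal G$ are joined by internally disjoint paths $\Pi_1,\Pi_2,\Pi_3$, and $\Pi_3$ has an interior bus $w$. For any $M$, $E$ and safe bounds, there exist $Y_b,p,\alpha$ satisfying Assumption 2.1 and a nonempty open set of safe states with the following property. Along every trajectory from this set with $\omega_iu_i\le0$ for all $i$, the mismatch $F_w$ stays above a positive constant. In particular, none of these states is recoverable. Furthermore:

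1. if the cycle $\Pi_1\cup\Pi_2$ has at least five lines, one can take $\alpha=0$;
2. if $\Pi_1$ and $\Pi_2$ each have at least three lines, one can take $\alpha=0$ and any loading in $(0,1)$.

**Proof.** *Parameters.* Orient the cycle $\mathcal C=\Pi_1\cup\Pi_2$. On its lines, choose angles

$$-\pi/2<\lambda_e^*<\hat\lambda_e<\pi/2,\qquad\sum_{e\in\mathcal C}(\hat\lambda_e-\lambda_e^*)=2\pi.$$

This is possible because $\mathcal C$ has at least three lines. Let $\Delta\in(0,2\pi)$ be the part of the sum contributed by $\Pi_1$. In case 1, we can take $\lambda_e^*=0$ on $\mathcal C$. In case 2, we can also arrange $\Delta=\pi$.

Fix any $s$ with $|\cos(\Delta/2)|<s<1$. Put $\lambda^*_{wj}=\arcsin s$ for every neighbor $j$ of $w$, and $\lambda_e^*=0$ on the remaining lines. Let $\theta_w^*=\arcsin s$ and $\theta_i^*=0$ for $i\ne w$, and define $\alpha=D\theta^*-\lambda^*$. Then $\alpha$ vanishes off $\mathcal C$. In cases 1 and 2 it vanishes everywhere, and the loading is $s$.

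Let $\mathcal H$ be the connected graph obtained by deleting $w$ from $\Pi_1\cup\Pi_2\cup\Pi_3$. With $\beta,\nu\in(0,1)$ to be chosen, assign the susceptances

- $\nu/(\sin\hat\lambda_e-\sin\lambda_e^*)$ to the lines of $\mathcal C$;
- $\nu$ to the other lines of $\mathcal H$;
- $\nu\beta$ to the two lines of $\Pi_3$ at $w$;
- $\nu\beta^2$ to all remaining lines.

Set $p=D^TY_b\sin\lambda^*$, so that Assumption 2.1 holds.

*The wound configuration.* Put $\hat\lambda_e=0$ on the lines of $\mathcal H$ outside $\mathcal C$. By the choice of the sum above, there are angles $\hat\theta$ on $\mathcal H$ whose line angles equal $\hat\lambda$ modulo $2\pi$. At these angles, the flows on $\mathcal H$ differ from the operating flows by a circulation of size $\nu$.

Let $z=\theta-\hat\theta$ on $\mathcal H$. Let $L$ be the Laplacian of $\mathcal H$ with weights $(b_e/\nu)\cos\hat\lambda_e$, and take $Q$ and $C$ from Lemma 5.1. Taylor's formula gives, for each bus $i$ of $\mathcal H$,

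$$|F_i/\nu+(Lz)_i|\le C_1\big(Q(z)+\beta\big), \tag{15}$$

where $L$, $C$ and $C_1$ do not depend on $\beta$ or $\nu$.

The neighbors $j_1,j_2$ of $w$ on $\Pi_3$ satisfy $\hat\theta_{j_1}-\hat\theta_{j_2}\equiv\pm\Delta$ modulo $2\pi$. Adding the two corresponding sines gives

$$F_w/\nu\ge2\beta\Big(s-\Big|\cos\frac{\theta_{j_1}-\theta_{j_2}}2\Big|\Big)-2n\beta^2. \tag{16}$$

Let $\zeta=(s-|\cos(\Delta/2)|)/2$. Choose $f>0$ so small that

$$Q(z)\le(C+2)f^2 \tag{17}$$

implies both that $C_1Q(z)\le f/8$ and that the parenthesis in (16) is at least $\zeta$. Then choose $\beta$ with $C_1\beta\le f/8$ and $2n\beta\le\zeta$. Under (17), the right side of (15) is at most $f/4$, and $F_w\ge\nu\beta\zeta$. It remains to show that (17) persists.

*Initial states and inertia.* Consider the states with $Q(z)<f^2$ such that every bus with $M_i>0$ satisfies $|\omega_i|<\min\{h_i,\nu\}$ and, if it belongs to $\mathcal H$, also $|E_i\omega_i-F_i|<\nu f/2$. This set is open. By (15), it contains the states with $z=0$ and zero frequencies.

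Since $B$ is proportional to $\nu$, (2) and (6) give $|\omega_i|=O(\nu)$ along every trajectory under consideration, uniformly in time and in the input. Hence $|\dot F_i|\le C_2\nu^2$, with $C_2$ independent of $\nu$. Choose $\nu$ so that $M_iC_2\nu/E_i\le f/2$ for all $i$.

We claim that $\omega_i>0$ implies $F_i\ge-\nu f/2$ at every bus of $\mathcal H$. If $M_i=0$, then $F_i\ge E_i\omega_i>0$. If $M_i>0$, consider a maximal interval on which $\omega_i>0$, with left endpoint $t_0$. On it, $\xi=E_i\omega_i-F_i$ satisfies

$$\dot\xi\le-(E_i/M_i)\,\xi+C_2\nu^2.$$

If $t_0=0$, then $\xi(t_0)<\nu f/2$. Otherwise $\omega_i(t_0)=0$, and $F_i\ge0$ at $t_0$ because $M_i\dot\omega_i\le F_i$ on the interval, so $\xi(t_0)\le0$. In both cases $\xi\le\nu f/2$ throughout the interval, which proves the claim. Symmetrically, $\omega_i<0$ implies $F_i\le\nu f/2$.

*Invariance.* While (17) holds, these two implications and (15) give (13). Lemma 5.1 then gives $Q(z)<(C+1)f^2$. By continuity, (17) holds for all time, and so $F_w\ge\nu\beta\zeta$ for all time. ∎

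By Lemma 3.2, every trajectory from this open set that satisfies (3) and (4) has unbounded line angles. The network then slips poles forever while all frequencies remain safe.

**Corollary 5.3** *(Characterization of recoverable networks).* Fix a connected graph $\mathcal G$, together with arbitrary $M$, $E$ and safe bounds. The following are equivalent:

1. $\mathcal G$ is a cactus;
2. for all $Y_b,p,\alpha$ satisfying Assumption 2.1, every safe state is recoverable.

If $\mathcal G$ has no cycle of length three or four, the equivalence also holds with $\alpha$ fixed at zero.

**Proof.** Theorem 4.3 gives one direction. If $\mathcal G$ is not a cactus, two distinct cycles share a line, and their union contains three internally disjoint paths with common endpoints. Since $\mathcal G$ is simple, one of these paths has an interior bus, and Theorem 5.2 applies. If there is no cycle of length three or four, its first case applies. ∎

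## 6 Examples

We first show that frequency safety alone does not deliver the conclusion of Theorem 4.3. Take the cycle on four buses with $M=E=Y_b=I$, $\alpha=0$ and $p=2s\sigma$, where $\sigma=(1,-1,1,-1)$ and $s\in(0,1)$. This network is a cactus with loading $s$.

Apply the controller of Zhang and Cortés (2019, equation (16)), whose discretization supplies the reference trajectories of their predictive scheme. Use unit gains, a common bound $h\le s/8$ and a threshold $a\in(0,h)$. This controller keeps $|\omega_i|\le h$ and gives

$$\sigma_i\dot\omega_i=\min\Big\{\sigma_i(F_i-\omega_i),\ \frac{h-\sigma_i\omega_i}{\sigma_i\omega_i-a}\Big\}\quad\text{if }\sigma_i\omega_i>a,$$

and $\sigma_i\dot\omega_i\ge\sigma_i(F_i-\omega_i)$ otherwise.

While $\theta_1-\theta_3$ and $\theta_2-\theta_4$ are within $s$ of $\pi$, the two flows at each bus sum to at most $s$ in magnitude, so $\sigma_iF_i\ge s$. Then $e_i=h-\sigma_i\omega_i\in[0,2h]$ satisfies $\dot e_i\le-se_i/(4h)$, and $\int e_i\,dt\le8h^2/s\le s/8$. The two angle differences have derivatives $e_3-e_1$ and $e_2-e_4$, so they move by at most $s/8$.

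Consequently, from every safe state at which both differences are within $s/2$ of $\pi$, this controller never synchronizes the network. By Theorem 4.3, all these states are recoverable with the same safe bounds.

The two test networks of Zhang and Cortés (2021) lie on opposite sides of our characterization. The IEEE 9-bus graph is a six-cycle with three pendant buses. It is a cactus, so with inputs at all buses every safe state is recoverable under Assumption 2.1. In the IEEE 39-bus graph, buses 4 and 8 are joined by the paths

$$4\text{–}3\text{–}2\text{–}1\text{–}39\text{–}9\text{–}8,\qquad4\text{–}14\text{–}13\text{–}10\text{–}11\text{–}6\text{–}7\text{–}8,\qquad4\text{–}5\text{–}8.$$

Theorem 5.2 therefore gives unrecoverable states on this graph, without phase shifters and at arbitrarily light loading. This statement concerns the susceptances and injections constructed in the proof, not the benchmark data.

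## 7 Conclusions

We have studied what the stability constraint of transient frequency control permits in lossless networks with an unbounded input at every bus. Guarded braking recovers the polytope between the unstable line angles on any graph, and it recovers every safe state on a cactus. On any other graph, suitable parameters make the constraint itself an obstacle to synchronization, with phase shifters used only when short cycles are present.

Three questions remain open. The first is to classify, without phase shifters, the non-cactus graphs not covered by case 1 of Theorem 5.2. The second is whether one deadband can serve all initial states on a cactus. The third is how the recoverable set changes when inputs are bounded or available only at some buses.
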